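# The Number of Solver Calls Needed to Approximate Minmax Regret under Interval Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** The minmax regret version of a discrete optimization problem with $n$ elements is considered, where the scenario set is a union of $k$ interval scenarios. One call to a solver of the deterministic problem is known to give a $2k$-approximate solution. It is shown how far this ratio can be improved by deterministic algorithms that access the feasible solutions only through an exact solver. If all the calls are made in one round, then $2k$ is optimal, even with $2^{o(n)}$ calls. If a call may depend on earlier answers, then $\Theta(\log(1/\varepsilon))$ calls are necessary and sufficient for the ratio $(1+\varepsilon)k$, where $6/k\le\varepsilon\le 1/16$. For $r$ rounds, $2\le r\le\log_2(1/\varepsilon)$, the number of calls is $r(1/\varepsilon)^{\Theta(1/r)}$ up to a constant factor.

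**Keywords** Discrete optimization, minmax regret, interval scenarios, oracle lower bounds

**JEL classification** C61, C79

## 1. Introduction

A decision maker who faces uncertain costs often has a good solver for the same problem with known costs. The simplest way to hedge is to run this solver for a few artificial cost vectors and to adopt one of the answers. This requires no knowledge of the structure of the problem. A single run may be expensive, however, so one would like to know what guarantee a given number of runs can buy.

For the minmax regret criterion (Kouvelis and Yu 1997) three guarantees follow from a single run. Average costs give the ratio $k$ for $k$ deterministic scenarios (see Aissi et al. 2009). Midpoint costs give the ratio 2 for interval costs (Kasperski and Zieliński 2006). Kasperski (2008) joined the two models by taking a union of $k$ *interval scenarios*. He proved that his Algorithm AM, which adds up the midpoints of all the scenarios, has the ratio $2k$. We know of no better published ratio for this model.

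Related work has treated the two kinds of uncertainty separately. For deterministic scenarios, Goerigk (2018) studied the choice of a representative cost vector. Chassein and Goerigk (2018) improved the ratio by grouping the scenarios, which requires an algorithm for problems with several scenarios. Mastin et al. (2015) used polynomially many solver calls to compute optimal randomized decisions in either model. On the negative side, Buchheim (2020) ruled out exact oracle-polynomial algorithms for minmax problems, and the inapproximability of problems with interval costs is the subject of a recent preprint (arXiv:2612.24935). Rounds of oracle calls have been studied in convex optimization (Nemirovski 1994) and in submodular maximization (Balkanski and Singer 2018).

In this paper we determine the cost of removing the factor 2 from the ratio $2k$. We consider deterministic algorithms that learn about the feasible solutions only by calling an exact solver. The calls are grouped into rounds, and a call may depend on the answers from earlier rounds. We prove the following results.

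- In one round, no algorithm with $2^{o(n)}$ calls has a better ratio than Algorithm AM.
- With $r$ rounds of $w$ calls the ratio is at least $k+\Delta-1$ for every positive integer $\Delta\le k/(3(3w)^{4r})$.
- This lower bound has the right form. For $6/k\le\varepsilon\le1/16$, the ratio $(1+\varepsilon)k$ takes $\Theta(\log(1/\varepsilon))$ calls. In $r$ rounds, $2\le r\le\log_2(1/\varepsilon)$, it takes $r(1/\varepsilon)^{\Theta(1/r)}$ calls, up to a constant factor.

In particular, $\Theta(\log k)$ calls are necessary and sufficient for the ratio $k+6$, whereas one call gives the ratio $k$ when all the intervals are points. The lower bounds need no complexity assumption. They do not apply to algorithms that use the structure of a particular problem.

Section 2 recalls the problem and describes the class of algorithms. The lower bounds are proved in Section 3. In Section 4 we construct the algorithms and compare them with the lower bounds.

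## 2. The minmax regret problem and black-box algorithms

Let $E$ be a set of $n$ elements and let $\Phi\subseteq 2^E$ be a nonempty set of feasible solutions. The cost of $X$ under a vector $\mathbf c$ is $F(X,\mathbf c)=\sum_{e\in X}c_e$. For $j=1,\dots,k$, the $j$-th interval scenario is the product of nonnegative intervals $[\underline c^j_e,\overline c^j_e]$, $e\in E$. The largest value of $F(X,\mathbf c)-F(Y,\mathbf c)$ over this scenario is

$$d^j(X,Y)=\sum_{e\in X\setminus Y}\overline c^j_e-\sum_{e\in Y\setminus X}\underline c^j_e .$$

So the maximal regret of $X$ in scenario $j$ is $D^j(X)=\max_{Y\in\Phi}d^j(X,Y)$. We write $D(X)=\max_jD^j(X)$ and $OPT=\min_{X\in\Phi}D(X)$.

A *black-box algorithm* is a deterministic algorithm that receives $E$ and the interval scenarios, but not $\Phi$. In a *call* it submits any nonnegative cost vector and obtains a solution that is optimal under this vector. The solver may break ties arbitrarily. All the vectors of one *round* are submitted together, and the computation between rounds is not restricted. The algorithm has *ratio* $\rho$ if it always outputs some $X\in\Phi$ with $D(X)\le\rho\cdot OPT$.

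The output must be one of the solver's answers. Indeed, the same run is possible when $\Phi$ consists of these answers only.

Algorithm AM makes one call, with $c_e=\sum_j(\underline c^j_e+\overline c^j_e)$.

**Example 1.** Let $\Phi=\{\{e_1\},\{e_2\},\{e_3\}\}$. Element $e_1$ costs 1 in every scenario. Elements $e_2$ and $e_3$ have the interval $[0,2k]$ in the first scenario and cost 0 in the others. Algorithm AM gives all three the cost $2k$, so it may return $\{e_2\}$. Since $D(\{e_2\})=2k$ and $D(\{e_1\})=1$, its analysis is tight. $\square$

## 3. Lower bounds

In the instances of this section every element belongs to one scenario and costs 0 in the others. The elements of scenario $j$ form two *pools*. Those in $C_j$ have the certain cost $\eta$, and those in $U_j$ have the interval $[0,\eta]$. We call $\|X\|=\eta|X|$ the *amount* of a set $X$. Then

$$d^j(X,Y)=\|X\cap C_j\|-\|Y\cap C_j\|+\|(X\setminus Y)\cap U_j\|.\tag{1}$$

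### 3.1 One round

**Theorem 1.** *For every fixed $k$, a black-box algorithm that makes $2^{o(n)}$ calls in one round has ratio at least $2k$.*

*Proof.* Take positive integers $t$ and $N$, and put $K=ktN$ and $\eta=1$. Let $C_j$ have $6(t+1)K$ elements and let $U_j$ consist of $8K$ disjoint pairs. For fixed $k$ and $t$, the number $n$ is proportional to $N$. These data determine all the calls. Let $q$ be their number.

Choose $X^*$ at random by taking $(t+1)N$ elements from each $C_j$ and one element from each pair. A *solution of type $j$* is obtained from $X^*$ as follows: delete all certain elements, insert any $K$ elements of $C_j$, and switch to the other element in any $K$ pairs of $U_j$. Let $\Phi$ consist of $X^*$ and all solutions of all types.

By (1), $D(X^*)\le(t+1)N$. For a solution $Y$ of type $j$, take a solution $Y'$ of the same type whose switched pairs are disjoint from those of $Y$. Then $D(Y)\ge d^j(Y,Y')=2K$.

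Fix a call. Mark $K$ cheapest elements in each $C_j$, and let $\alpha_j$ be the largest of their costs. In each pair mark one element of larger or equal cost. We say that $X^*$ is *hidden* from this call if, for every $j$, it contains at most $N$ marked elements of $C_j$ and at least $K$ marked elements of $U_j$.

If $X^*$ is hidden, then its certain elements cost at least $tN\sum_j\alpha_j\ge K\min_j\alpha_j$. Choose $j$ with the smallest $\alpha_j$. Form the solution of type $j$ that uses the marked elements of $C_j$ and gives up $K$ marked elements of $U_j$. It costs no more than $X^*$. So the solver can answer this call with a solution other than $X^*$.

For a given $j$, the first condition fails with probability at most

$$\binom{(t+1)N}{N}\bigl(6(t+1)\bigr)^{-N}\le(e/6)^N\le2^{-N}.$$

By Hoeffding's inequality, the second fails with probability at most $e^{-9K/4}\le2^{-N}$. For large $N$ we have $2kq2^{-N}<1$, so some $X^*$ is hidden from all the calls. The ratio is therefore at least $2K/((t+1)N)=2kt/(t+1)$. As $t$ is arbitrary, the theorem follows. $\square$

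### 3.2 Several rounds

In the previous construction one answer discloses most of the uncertain elements of $X^*$, and a second round could use them. We therefore build $\Phi$ while the algorithm runs, in the manner of the resisting oracles of Nemirovski and Yudin (1983).

We first show that almost every scenario is dominated, in all the calls made so far, by a thinly spread mixture of scenarios. The proof uses the standard volume bound for nets (see Pisier 1989).

**Lemma 1.** *Let $\sigma^{ia}\in\mathbb R^k$ be nonnegative vectors, $i=1,\dots,l$, $a=1,\dots,w$, and let $M$ be a positive integer. For all but at most $wM5^l$ indices $j$ there is a probability vector $\nu\in\mathbb R^k$ such that*

$$\sigma^{ia}_j\le 3w\,\nu\cdot\sigma^{ia}\quad\text{for all }i,a.$$

*Moreover, the entries of $\nu$ are at most $1/M$ and are multiples of $1/(3wM5^l)$.*

*Proof.* Fix $a$ and put $x_j=(\sigma_j^{1a},\dots,\sigma_j^{la})$. For a nonempty index set $I$, let $P=\operatorname{conv}\{\pm x_j:j\in I\}$. Choose a maximal $J\subseteq I$ such that $x_j-x_{j'}\notin P/2$ for distinct $j,j'\in J$. The sets $x_j+P/4$, $j\in J$, are disjoint and lie in $5P/4$. Comparing volumes in the span of $P$ gives $|J|\le5^l$.

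Let $P'=\operatorname{conv}\{\pm x_j:j\in J\}$. Maximality gives $P\subseteq P'+P/2$, and comparing support functions gives $P\subseteq2P'$. All the $x_j$ are nonnegative. Hence every $j\in I$ satisfies $x_j\le\sum_{j'\in J}\lambda_{j'}x_{j'}$ for some nonnegative coefficients with sum at most 2. Round the coefficients up to multiples of $5^{-l}$, and increase one of them so that the sum is 3.

Start with $I=\{1,\dots,k\}$ and repeat this construction $M$ times, each time removing $J$ from $I$. Stop earlier if $I$ becomes empty. At most $M5^l$ indices are removed. Each remaining $j$ has $M$ probability vectors $\lambda/3$ with disjoint supports. Their average $\nu^a$ has entries at most $1/M$ and satisfies $\sigma^{ia}_j\le3\nu^a\cdot\sigma^{ia}$ for all $i$. For an index that remains for every $a$, take the average of $\nu^1,\dots,\nu^w$. $\square$

The idea of the next proof is as follows. The optimal solution pays one extra unit in every scenario, while each answer carries a large *load* in one scenario. A load of $k+\Delta$ makes an answer bad, but it is too expensive for a call that prices the scenarios evenly. For such a call we use a load slightly below $k$. We make this answer bad afterwards, by exchanging some certain elements of the optimal solution for uncertain ones in the loaded scenario.

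All later answers inherit this exchange. A small surcharge, obtained from Lemma 1, keeps them from beating the earlier answers. The surcharges force the exchanges to grow geometrically, which explains the form of the bound.

**Theorem 2.** *Let $r,w,\Delta$ be positive integers with $k\ge3\Delta(3w)^{4r}$. Every black-box algorithm that makes at most $r$ rounds of at most $w$ calls has ratio at least $k+\Delta-1$. This holds already for instances whose size is polynomial in $k$.*

*Proof.* By adding dummy calls, we may assume that there are exactly $r$ rounds of $w$ calls.

*Parameters.* Put

$$G=3w^2+1,\quad h_i=2\Delta G^{i-1},\quad b=k+\Delta,\quad M=2h_{r+1},\quad \gamma=\frac{2h_r}{k},\quad u=5w\Delta(5G)^r .$$

Since $4w\le G\le4w^2$, we have

$$(\gamma k+u)h_r=8\Delta^2G^{2r-2}+10w\Delta^25^rG^{2r-1}\le3\Delta^2(5G^2)^r\le\Delta k.\tag{2}$$

As $h_r\ge2\Delta$, this gives $\gamma\le1/2$ and $M\le u\le k/2$. Let $\eta=1/(kM5^r)$, and let each pool have the amount $4k(rw+1)$. The size of the instance is polynomial in $k$.

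*The construction.* Initially all elements are *free*. Before round $i$ we have a set $R_i$ of uncertain elements, a surcharge vector $\theta^i\in\mathbb R^k$ and a set $S_{i-1}$ of scenarios. We write $y^i_j=\|R_i\cap U_j\|$. At the start, $R_1=\emptyset$, $\theta^1=0$ and $S_0=\{1,\dots,k\}$. Round $i$ is processed in five steps.

1. For each call $a$ of the round, reserve in each pool the cheapest free elements of total amount $4k$. Reservations for different calls of the round may overlap. Let $\eta\alpha^{ia}_j$ and $\eta\beta^{ia}_j$ be the largest costs of the elements reserved for this call in $C_j$ and $U_j$ respectively. Put $\pi^{ia}_j=\min\{\alpha^{ia}_j,\beta^{ia}_j\}$ and $\sigma^{ia}=\alpha^{ia}-\pi^{ia}\ge0$. All reserved elements then cease to be free.

2. Apply Lemma 1 to the vectors $\sigma$ of rounds $1,\dots,i$. Remove the exceptional indices from $S_{i-1}$ to obtain $S_i$. For each $a$, let $j(i,a)$ minimize $\pi^{ia}_j$ over $j\in S_i$. Let $\nu^{ia}$ be the vector that the lemma gives for this index.

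3. For each $a$, form a *candidate* $Y^{ia}$ from $R_i$ and elements reserved for this call. It consists of $R_i$, an amount $k+\theta^i_j-y^i_j$ of every $C_j$, and one additional load. A *full load* has the amount $b$ and lies in a scenario with the smallest $\pi^{ia}_j$. A *short load* has the amount $b-h_i$ and lies in scenario $j(i,a)$. A load in scenario $j$ is taken from $C_j$ if $\alpha_j^{ia}\le\beta_j^{ia}$, and from $U_j$ otherwise. We use the load that attains
$$V^{ia}=\min\Bigl\{b\min_j\pi^{ia}_j,\ (b-h_i)\,\pi^{ia}_{j(i,a)}\Bigr\}.$$

4. Answer each call with a cheapest candidate among all those formed so far.

5. To obtain $R_{i+1}$, add to $R_i$, for each $a$ in turn, an amount $h_i$ of free elements of $U_{j(i,a)}$. These elements cease to be free. Put
$$\theta^{i+1}=\theta^i+3w(1+\gamma)h_i\sum_{a=1}^w\nu^{ia}.$$

After the last round, let $X^*$ consist of $R_{r+1}$ and an amount $k+1-y^{r+1}_j$ of free elements of every $C_j$. Let $\Phi$ consist of $X^*$ and all the candidates.

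*The construction is well defined.* At most $wM\sum_{i\le r}5^i\le u$ scenarios are ever removed, so $S_i\neq\emptyset$. The sum of the entries of $\theta^i$ is

$$\tau_i=(1+\gamma)(G-1)\sum_{l<i}h_l=(1+\gamma)(h_i-2\Delta)\le M.\tag{3}$$

The entries of each $\nu^{ia}$ are at most $1/M$, so $0\le\theta^i_j\le1$. Also $y^i_j\le w\sum_{l<i}h_l\le\tau_i\le k$. Hence the amount that a candidate takes from any reservation lies between 0 and $4k$. All amounts are multiples of $\eta$. Each pool loses at most $4kw$ per round in step 1 and at most $k$ in total in step 5, so enough free elements always remain.

*The answers are correct.* Fix a call $(i,a)$ with cost vector $\mathbf c$, and drop the superscript from $\alpha,\beta,\pi,\sigma$ and $V$. It suffices to show that neither a candidate of a later round nor $X^*$ is cheaper than $Y^{ia}$. Put

$$A=F(R_i,\mathbf c)+\sum_j\alpha_j(k+\theta^i_j-y^i_j).$$

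By step 3, $F(Y^{ia},\mathbf c)\le A+V$. The definition of $V$ gives

$$\pi_j\ge\frac Vb\ \text{ for all }j,\qquad \pi_j\ge\frac V{b-h_i}\ \text{ for }j\in S_i.\tag{4}$$

In every round $i'\ge i$, Lemma 1 is applied to a family containing $\sigma$. So $\sigma_{j(i',a')}\le3w\,\nu^{i'a'}\cdot\sigma$ for all $a'$, and step 5 gives

$$\sigma\cdot(y^l-y^i)\le\sigma\cdot(\theta^l-\theta^i)\qquad(i<l\le r+1).\tag{5}$$

Every later solution contains $R_i$, and its other elements were still free after step 1 of round $i$. Per unit amount, these cost at least $\alpha_j$ in $C_j$ and at least $\beta_j\ge\pi_j$ in $U_j$. Consider a candidate $Y$ of round $l>i$ whose load has the amount $z$ and lies in scenario $j$. By (5),

$$
\begin{aligned}
F(Y,\mathbf c)-A&\ge\alpha\cdot(\theta^l-\theta^i)-\sigma\cdot(y^l-y^i)+z\pi_j\\
&\ge\pi\cdot(\theta^l-\theta^i)+z\pi_j .
\end{aligned}
$$

For a full load, (4) shows that this is at least $V$. For a short load we have $j\in S_l\subseteq S_i$, so (3) and (4) give the lower bound

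$$\frac{(1+\gamma)(h_l-h_i)}{b}V+\frac{b-h_l}{b-h_i}V\ \ge\ V.$$

The last inequality holds because $(1+\gamma)(1-h_i/b)\ge(1+\gamma)(1-\gamma/2)\ge1$.

For $X^*$ we use (5) together with $\theta^{r+1}\le\mathbf 1$, and obtain

$$F(X^*,\mathbf c)-A\ge\alpha\cdot(\mathbf 1-\theta^i)-\sigma\cdot(y^{r+1}-y^i)\ge\pi\cdot(\mathbf 1-\theta^i).$$

The entries of $\mathbf 1-\theta^i$ lie in $[0,1]$ and sum to $k-\tau_i$. At most $u$ scenarios lie outside $S_i$. So (4) yields

$$\pi\cdot(\mathbf 1-\theta^i)\ge\frac{(k-\tau_i)V}{b-h_i}-u\Bigl(\frac V{b-h_i}-\frac Vb\Bigr)=\frac V{b-h_i}\Bigl(k-\tau_i-\frac{uh_i}b\Bigr).$$

By (3) and (2), the expression in the last parentheses is at least

$$k+2\Delta-h_i-(\gamma+u/k)h_i\ge b-h_i .$$

Thus $F(X^*,\mathbf c)\ge A+V$. Every answer is therefore optimal in the final set $\Phi$.

*The regrets.* Let $Y$ be a candidate of round $i$. By (1), for every $j$,

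$$d^j(X^*,Y)\le(k+1-y^{r+1}_j)-(k+\theta^i_j-y^i_j)+(y^{r+1}_j-y^i_j)\le1 .$$

So $OPT\le1$. Now let the load of $Y$ have the amount $z$ and lie in scenario $j$. The load is disjoint from $X^*$. Whichever pool it comes from, (1) gives

$$d^j(Y,X^*)=z+\theta^i_j-1+(y^{r+1}_j-y^i_j).$$

For a full load, $z=b$. For a short load, $z=b-h_i$ and $y^{r+1}_j-y^i_j\ge h_i$ by step 5. In both cases $D(Y)\ge b-1$. The algorithm outputs a candidate, so its ratio is at least $k+\Delta-1$. $\square$

## 4. Approaching the lower bound

Let $m^j(X)$ be the cost of $X$ under the midpoints of scenario $j$. Let $\delta^j(X,Y)$ be the sum of the half-widths of the intervals of this scenario over the symmetric difference of $X$ and $Y$. Then

$$d^j(X,Y)=m^j(X)-m^j(Y)+\delta^j(X,Y).\tag{6}$$

So $d^j$ satisfies the triangle inequality, a fact that also underlies the analysis of Kasperski and Zieliński (2006). For a set $B$ of scenarios, let $d^B$, $m^B$ and $\delta^B$ denote the sums over $j\in B$.

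We use two kinds of calls. The first finds a solution $Y_B$ that minimizes $m^B$. The second minimizes a nonnegative combination of functions $d^j(X,Z_j)$, where the *reference solutions* $Z_j$ are already known. This takes one call, because up to a constant $d^j(X,Z_j)$ is the cost of $X$ under the vector equal to $\underline c^j_e$ on $Z_j$ and to $\overline c^j_e$ elsewhere.

For the analysis, fix an optimal minmax regret solution $X^*$ and define

$$
\begin{aligned}
a_B(Z)&=m^B(Z)-m^B(X^*)+|B|\,OPT,\\
e_B(X,Z)&=d^B(X,Z)-d^B(X^*,Z)+|B|\,OPT .
\end{aligned}
$$

**Lemma 2.** *Let $X,Z\in\Phi$ and $j\in B\subseteq H\subseteq\{1,\dots,k\}$. Then*

*(i) $a_B(Z)\ge0$ and $a_B(Y_H)\le|H|\,OPT$;*

*(ii) $e_B(X,Z)\ge\max\{0,d^B(X,Z)\}$ and $e_B(X^*,Z)=|B|\,OPT$;*

*(iii) $D^j(X)\le d^B(X,Z)+2a_B(Z)$.*

*Proof.* We have $d^B(X^*,Z)\le|B|\,OPT$. By (6), this means that $a_B(Z)\ge\delta^B(Z,X^*)\ge0$. As $a_B$ is additive in $B$, we get $a_B(Y_H)\le a_H(Y_H)\le a_H(X^*)=|H|\,OPT$. This proves (i).

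The same inequality gives $e_B(X,Z)\ge d^B(X,Z)$. The triangle inequality gives $d^B(X^*,Z)\le|B|\,OPT+d^B(X,Z)$, so $e_B(X,Z)\ge0$. The equality in (ii) is immediate.

For every scenario $i$ we have $0\le D^i(X)\le d^i(X,X^*)+OPT$. Summing over $i\in B$ gives

$$D^j(X)\le d^B(X,Z)+d^B(Z,X^*)+|B|\,OPT=d^B(X,Z)+a_B(Z)+\delta^B(Z,X^*),$$

and (iii) follows. $\square$

### 4.1 An algorithm with two rounds

Fix a positive integer $s$ and divide the scenarios into $\lceil k/s\rceil$ *blocks* of size at most $s$.

**Theorem 3.** *The ratio $k+2s$ can be achieved with $\lceil k/s\rceil+1$ calls in two rounds.*

*Proof.* Compute $Y_B$ for every block $B$. Then output a solution $X$ that minimizes $\sum_Bd^B(X,Y_B)$. Comparing $X$ with $X^*$ gives $\sum_Be_B(X,Y_B)\le k\,OPT$. By Lemma 2(ii), $d^B(X,Y_B)\le k\,OPT$ for every block. Parts (i) and (iii) give $D(X)\le(k+2s)OPT$. $\square$

### 4.2 An algorithm with few calls

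The previous algorithm spends one call on each block. We now solve the problem only for a few overlapping unions of blocks, and correct a reference solution only when it comes under suspicion. The unions are derived from a code, as in the group testing designs of Kautz and Singleton (1964).

Let $\Lambda\ge2$ and $T\ge1$ be integers with $s\Lambda^T\ge k$. We assign to each block a word of length $(4\Lambda+1)T$ over an alphabet of size $15\Lambda^2$, so that any two words agree in at most $T$ positions. The words can be chosen greedily (Gilbert 1952). Indeed, there are at most $\Lambda^T$ blocks, and a random word agrees with a given one in at least $T$ positions with probability at most

$$\binom{(4\Lambda+1)T}{T}(15\Lambda^2)^{-T}\le\Bigl(\frac e{3\Lambda}\Bigr)^T<\Lambda^{-T}.$$

The method of conditional expectations finds each word in time polynomial in $k$, $\Lambda$ and $T$.

Let $\mathcal H$ contain, for each position and each letter, the union of the blocks that have this letter in this position. We also divide the blocks into at most eight groups of at most $k/8+s$ scenarios each, and add the union of each group to $\mathcal H$. Thus $|\mathcal H|\le75\Lambda^3T+8\le76\Lambda^3T$. The algorithm is shown in Figure 1.

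**Figure 1.** An algorithm that corrects its reference solutions

> ALGORITHM RC
>
> **Require:** $k$ interval scenarios, the blocks, the family $\mathcal H$ and the integers $\Lambda$, $T$
>
> **Ensure:** A solution from $\Phi$
>
> 1. Compute $Y_H$ for all $H\in\mathcal H$ {one round}
> 2. For each block $B$, let $Z_B$ be one of these solutions with the smallest $m^B$
> 3. $B_0\leftarrow\emptyset$
> 4. **for** $t=0,\dots,T$ **do**
> 5. $\quad X_t\leftarrow$ a minimizer of $4\Lambda\,d^{B_t}(X,Y_{B_t})+\sum_{B\ne B_t}d^B(X,Z_B)$ {the first term is absent for $t=0$}
> 6. $\quad B_{t+1}\leftarrow$ a block $B\ne B_t$ with the largest $d^B(X_t,Z_B)$
> 7. $\quad$Compute $Y_{B_{t+1}}$ and put $g_{t+1}\leftarrow m^{B_{t+1}}(Z_{B_{t+1}})-m^{B_{t+1}}(Y_{B_{t+1}})$
> 8. $\quad v_t\leftarrow d^{B_{t+1}}(X_t,Z_{B_{t+1}})+2g_{t+1}$
> 9. **end for**
> 10. Output a solution $X_t$ with the smallest $v_t$

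**Theorem 4.** *Let $s,T\ge1$ and $\Lambda\ge2$ be integers with $s\Lambda^T\ge k$. The ratio $k+6s$ can be achieved with one round of at most $76\Lambda^3T$ calls, followed by at most $2T+2$ single calls.*

*Proof.* If $k<8\Lambda s$, we use Theorem 3. So assume that $k\ge8\Lambda s$ and run Algorithm RC. The bound on the number of calls is clear. Lemma 2(i) gives

$$a_B(Z_B)\le(k/8+s)\,OPT,\qquad g_{t+1}\le a_{B_{t+1}}(Z_{B_{t+1}})\le g_{t+1}+s\,OPT.\tag{7}$$

Fix $t$. Write $e_B=e_B(X_t,Z_B)$ for $B\ne B_t$, and $e_{B_t}=e_{B_t}(X_t,Y_{B_t})$. The latter is taken to be 0 for $t=0$. All these numbers are nonnegative. Comparing $X_t$ with $X^*$ in line 5 gives

$$4\Lambda e_{B_t}+\sum_{B\ne B_t}e_B\le(k+4\Lambda|B_t|)\,OPT\le\tfrac32k\,OPT.\tag{8}$$

We first show that

$$D(X_t)\le\max\{v_t,\ k\,OPT\}+2s\,OPT.\tag{9}$$

We apply Lemma 2(iii) to the block containing scenario $j$.

- If $j\in B_t$, then $D^j(X_t)\le e_{B_t}+2s\,OPT\le(k+2s)OPT$ by (8).
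- If $j\in B_{t+1}$, then $D^j(X_t)\le v_t+2s\,OPT$ by (7).
- If $j$ lies in another block $B$, then line 6 and (8) give $d^B(X_t,Z_B)\le(e_B+e_{B_{t+1}})/2\le\frac34k\,OPT$. By (7), $D^j(X_t)\le(k+2s)OPT$.

This proves (9). It remains to show that some $v_t$ is at most $(k+4s)OPT$.

For every $H\in\mathcal H$, the optimality of $Y_H$ and line 2 imply

$$m^H(X_t)\ge m^H(Y_H)\ge\sum_{B\subseteq H}m^B(Z_B),$$

where the sum runs over blocks. Let $t\ge1$ and $B_t\subseteq H$. By Lemma 2(ii), equation (6) and the definition of $g_t$,

$$\sum_{B\subseteq H}e_B\ \ge\ g_t+\sum_{B\subseteq H}\bigl(m^B(X_t)-m^B(Z_B)\bigr)\ \ge\ g_t.\tag{10}$$

Choose $4\Lambda T$ positions in which the words of $B_t$ and $B_{t+1}$ differ. Each gives a set $H$ that contains $B_t$ but not $B_{t+1}$. Any other block lies in at most $T$ of these sets. Adding up (10) over the chosen positions and dividing by $T$, we get

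$$4\Lambda e_{B_t}+\sum_{B\ne B_t,B_{t+1}}e_B\ge4\Lambda g_t .$$

Subtracting this from (8) bounds $e_{B_{t+1}}$. Since $v_t\le e_{B_{t+1}}+2g_{t+1}$, we obtain

$$v_t\le k\,OPT-4\Lambda(g_t-s\,OPT)+2g_{t+1}\qquad(t\ge1).\tag{11}$$

For $t=0$, inequality (8) gives $v_0\le k\,OPT+2g_1$.

Suppose that $v_t>(k+4s)OPT$ for all $t$. Then $g_1>2s\,OPT$. Whenever $g_t>2s\,OPT$, inequality (11) gives $g_{t+1}>2\Lambda(g_t-s\,OPT)\ge\Lambda g_t$. By induction, $g_{T+1}>2s\Lambda^T\,OPT\ge2k\,OPT$, which contradicts (7). Hence the smallest $v_t$ is at most $(k+4s)OPT$, and (9) gives the ratio $k+6s$. $\square$

Notice that (10) compares $Y_H$ with a later answer, and not only with $X^*$. This is the same constraint that made the surcharges necessary in the proof of Theorem 2.

### 4.3 The number of calls

Let $q(k,\varepsilon,r)$ be the smallest $q$ such that some black-box algorithm with at most $q$ calls in at most $r$ rounds has the ratio $(1+\varepsilon)k$ on all instances with $k$ interval scenarios. By Theorem 1, no such $q$ exists if $r=1$ and $\varepsilon<1$.

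**Theorem 5.** *Let $6/k\le\varepsilon\le1/16$ and $L=\log_2(1/\varepsilon)$. There is an absolute constant $C$ such that*

$$\frac r{42}\,\varepsilon^{-1/(16r)}\le q(k,\varepsilon,r)\le C\,r\,\varepsilon^{-18/r}\qquad\text{for }2\le r\le L,$$

$$\frac L{13}\le q(k,\varepsilon,r)\le C\,L\qquad\text{for }r\ge L.$$

*Proof.* Put $\Delta=\lfloor\varepsilon k\rfloor+2$. Then $\Delta\le\frac43\varepsilon k$ and $k+\Delta-1>(1+\varepsilon)k$. By Theorem 2, an algorithm with $r'$ rounds of $w$ calls can have the ratio $(1+\varepsilon)k$ only if

$$(3w)^{4r'}>\frac k{3\Delta}\ge\frac1{4\varepsilon}\ge\varepsilon^{-1/2}.\tag{12}$$

Consider an algorithm with this ratio that makes $q$ calls in $r$ rounds. Treating every call as a separate round, we get $q>L/13$ from (12). Alternatively, we can split its rounds into at most $2r$ rounds of at most $w=\lceil q/r\rceil$ calls. Then (12) gives $3w>\varepsilon^{-1/(16r)}$. If $r\le L$, then $r<13q$ and so $w\le14q/r$. This proves both lower bounds.

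For the upper bounds put $s=\lfloor\varepsilon k/6\rfloor$, so that $k/s\le12/\varepsilon$. For $2\le r\le4$, Theorem 3 uses $O(1/\varepsilon)$ calls. For $r\ge5$, apply Theorem 4 with $T=\lfloor(r-3)/2\rfloor\ge r/6$ and $\Lambda=\lceil(12/\varepsilon)^{1/T}\rceil$. This uses at most $r$ rounds and $O(r\varepsilon^{-18/r})$ calls. If $r\ge L$, we use only $\lfloor L\rfloor$ rounds, which takes $O(L)$ calls. $\square$

## 5. Conclusions

We have measured how far the ratio $2k$ for interval scenarios can be improved by a deterministic algorithm that uses the solver as a black box. Algorithm AM is optimal among such algorithms with one round of subexponentially many calls. When the calls are made one after another, the excess of the best ratio over $k$ decreases exponentially in their number, and no faster, until it is of constant size. The ratio $k+6$ thus takes $\Theta(\log k)$ calls.

Two questions remain open. The constants in the exponents of Theorem 5 are far apart, and the exact exponent is unknown even for two rounds. Also, the construction in Theorem 2 reacts to the calls, so it does not show whether a randomized algorithm can manage with fewer of them.
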